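\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ent}{\mathsf{H}}

\title{The sharp threshold for sufficiency of local network statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Rooted subgraph counts turn a network into a data array with one row per vertex. We determine how large the counted subgraphs must be for this array to lose nothing. The result covers inhomogeneous random graphs whose edge probabilities are unknown and of a common order $\rho$, from logarithmic to linear degrees. There is a sharp threshold, reached when the number of rooted shapes that can be seen from a vertex passes $n\rho\log n$. Above it, the counts determine every edge. Below it, they predict edges no better than chance, and their Le Cam deficiency tends to one. The critical number of vertices is $\sqrt{2\log_2n}+\frac12\log_2\log_2n+O(1)$ for fixed $\rho$. It is asymptotic to $\alpha\log n/\log\log n$ for $\rho=n^{-\alpha}$, and to $\log(n\rho\log n)/\log\tau$ in the sparsest regime, where $\tau\approx2.956$ is Otter's constant. We also locate it in all intermediate regimes.
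\end{abstract}

\section{Introduction}
We find the order at which vertex-level subgraph counts become sufficient statistics for a random network. At that order they pass from carrying a negligible share of the network's information to carrying all of it.

Maugis~\cite{maugis} proposed to study a network through its array of rooted counts. This array records, for each vertex and each small shape, the number of copies of that shape attached to the vertex. It is equivalent to the graphlet degree matrix used in biology~\cite{przulj}. For shapes of bounded size, \cite{maugis} studies its limit distribution in inhomogeneous random graphs, and conjectures that rooted densities are sufficient statistics for kernels of finite rank. Behind this conjecture lies a question on which the whole approach rests: what is lost when the network is replaced by the array?

We answer this question with no assumption on rank or smoothness. The answer depends on the parameter $m(F)$ that decides in~\cite{maugis} whether a rooted shape $F$ appears at a given vertex. Count the shapes on at most $k$ vertices with $n\rho^{m(F)}\ge1$. The transition occurs when this number reaches $n\rho\log n$, which on a logarithmic scale is the entropy of the graph per vertex. For sparse graphs this is far fewer than $n$ shapes. For instance, when the degrees are a large multiple of $\log n$, rooted subgraphs on $O(\log\log n)$ vertices determine the entire labeled network.

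The closest earlier results concern graph reconstruction. Hartman, Pokorn\'a, Trlifaj and Vena~\cite{hartman} reconstruct some classes of graphs from rooted counts on up to $n-1$ vertices, and ask which size is needed for uniqueness. For unrooted counts in $G(n,1/2)$, Demidovich, Panichkin and Zhukovskii~\cite{dpz}, improving on~\cite{muller,farhadian}, show that $2\log_2n+11$ vertices determine the isomorphism class and that $2\sqrt{\log_2n}$ do not. Their upper bound carries over to rooted counts. Sogan and Rebafka~\cite{sogan} show that rooted densities identify connectivity profiles in generic kernels of finite rank, which is a statement about the kernel and not the observed graph. Shotgun assembly~\cite{mossel} reconstructs a graph from entire neighborhoods. Otter's constant also governs tree-counting methods for aligning two observed graphs~\cite{mao,ganassali}.

Our main tool is a rank theorem: just above the threshold, any $4n\rho$ rows of the array are linearly independent modulo $2$. The array is thus the parity-check matrix of a good code, and it also contains the syndrome of every vertex's neighborhood. Recovering a graph from linear equations between counts is familiar from the walk matrix~\cite{liu}. To control parities we follow Kolaitis and Kopparty~\cite{kk}, who treat shapes of bounded size at constant density by reducing to the generalized inner product of Babai, Nisan and Szegedy~\cite{bns}. We need growing shapes, sparse graphs, and enough shapes to match the entropy bound. This calls for two constructions. For dense graphs we use a rigid packing in the spirit of Ruzsa and Szemer\'edi~\cite{rs}. For sparse graphs we use shapes with two arms, which amplify a rare odd count into a frequent one. The lower bound is a counting argument, as is usual in reconstruction.

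\paragraph{Outline} Section~\ref{s:def} gives the model and defines the threshold. Section~\ref{s:theory} states the results. Section~\ref{s:method} explains how the graph is decoded, and Section~\ref{s:disc} concludes. Appendix~\ref{a:count} counts shapes, Appendix~\ref{a:rank} proves the rank theorem, and Appendix~\ref{a:rest} contains the remaining proofs.

\section{Elicitation: the array of rooted counts}\label{s:def}
Logarithms are natural unless a base is shown. A graph $H$ has $|H|$ vertices and $e(H)$ edges.

\begin{Definition}[Inhomogeneous random graph]
Fix $c\in(0,1)$ and a sequence $\rho=\rho_n$ with
\[
\frac{20\log n}{cn}\le\rho\le1-c,\qquad\text{and set}\quad d=n\rho.
\]
Let $\mathcal P_n$ be the set of arrays $P=(p_{ij})_{i<j\le n}$ with $c\rho\le p_{ij}\le\rho$. For $P\in\mathcal P_n$, the random graph $G$ on $[n]$ has independent edge indicators $A_{ij}\sim\operatorname{Bernoulli}(p_{ij})$.
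\end{Definition}

``With high probability'' (whp) means with probability tending to one uniformly over $\mathcal P_n$. Conditioning on the latent positions, this includes the model $G(\rho,\kappa)$ of~\cite{maugis} for every kernel with $c\le\kappa\le1$, even one that changes with $n$. By Chernoff's bound, whp
\begin{equation}\label{deg}
cd/3\le\deg(i)\le2d\quad\text{for all }i\in[n].
\end{equation}
Logarithmic degrees are needed for exact recovery. Indeed, $G(n,\log n/(3n))$ has two isolated edges whp, and these can be rewired without changing any count.

\begin{Definition}[Array of rooted counts]
For a connected rooted graph $F$, let $X_F(G,i)$ be the number of subgraphs of $G$ that contain $i$ and, when rooted at $i$, are isomorphic to $F$. The array of order $k$ is
\[
\X_k(G)=\big(X_F(G,i)\big)_{i\in[n],\ |F|\le k},
\]
with one column for each isomorphism class of connected rooted graphs.
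\end{Definition}

Counting induced copies instead changes the array by an invertible linear map, and so changes none of our results.

\begin{Definition}[Visible shapes and critical order]
Let $m(F)$ be the maximum of $e(J)/(|J|-1)$ over subgraphs $J\subset F$ containing the root and at least one other vertex, with $m(F)=0$ if $|F|=1$. Call $F$ \emph{visible} if $n\rho^{m(F)}\ge1$. Let $N_k$ be the number of visible connected rooted graphs on at most $k$ vertices, up to isomorphism, and set
\[
k_*=\min\{k:N_k\ge d\log n\}.
\]
\end{Definition}

\section{Theory: the threshold for sufficiency}\label{s:theory}
We first show that $k_*$ is a sharp threshold, and then compute it.

\subsection{All or nothing}
\begin{Theorem}[Sharp threshold]\label{t:main}
Fix $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $k\ge(1+\varepsilon)k_*$, then whp $G$ is the only graph on $[n]$ with array $\X_k(G)$.
\item[(ii)] Let $k\le(1-\varepsilon)k_*$ and fix $\delta>0$. Consider any rule, possibly randomized and depending on $P$, that turns $\X_k(G)$ into a set $\hat E$ of at most $nd$ pairs. Then whp
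\[
\sum_{ij\in\hat E}(A_{ij}-p_{ij})\le\delta nd.
\]
\end{enumerate}
\end{Theorem}

The true edge set has at most $nd$ pairs whp, and it makes the sum in (ii) of order $nd$. Hence the smallest order $K(G)$ at which the array determines $G$ satisfies $K(G)/k_*\to1$ in probability. Uniqueness in (i) holds among all graphs, so decoding requires no knowledge of $P$. If the rows are given without vertex labels, they determine $G$ up to isomorphism.

To express this as a statement on sufficiency, consider Le Cam's deficiency
\[
\Delta_k=\inf_R\sup_{P\in\mathcal P_n}d_{\rm TV}\big(\mathcal L(R(\X_k(G))),\mathcal L(G)\big),
\]
where $R$ ranges over randomized maps from arrays to graphs. If $\Delta_k\to0$, every procedure that uses the graph can be matched asymptotically by one that uses only the array.

\begin{Corollary}[Sufficiency]\label{c:lecam}
If $k\ge(1+\varepsilon)k_*$, then $\Delta_k\to0$. If $k\le(1-\varepsilon)k_*$, then $\Delta_k\to1$.
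\end{Corollary}

\begin{Remark}
Growing order is needed even to identify kernels of rank three. Let $\kappa(x,y)=\frac12+\frac14\cos2\pi(x-y)$ and $\kappa_r(x,y)=\kappa(\lfloor rx\rfloor/r,\lfloor ry\rfloor/r)$. For $|F|\le r$, the product of $\kappa$ over the edges of $F$ is a rotation-invariant trigonometric polynomial of degree less than $r$ in each variable. So the rooted density of $F$ is the same constant for both kernels. Yet only $\kappa_r$ is a step function. Compare~\cite{ls}.
\end{Remark}

\subsection{Location of the threshold}
Set
\[
\lambda=\log(1/\rho),\qquad\nu=\frac{\log d}{\lambda},\qquad\beta=\nu\log\log n,\qquad w=\log(d\log n).
\]
Then $\rho^\nu=1/d$, and $F$ is visible exactly when $m(F)\le1+\nu$. Let $\Ent(x)=-x\log x-(1-x)\log(1-x)$ for $0\le x\le1/2$, and $\Ent(x)=\log2$ for $x>1/2$.

Let $T(z)=\sum_{j\ge1}t_jz^j$ count unlabeled rooted trees by their number of vertices. Otter~\cite{otter} showed that $t_j^{1/j}\to\tau=2.9557\ldots$ and that $T(1/\tau)=1$. For $x\ge0$ we may therefore define $\psi(x)$ by
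\[
T\big(e^{-\psi(x)}\big)=e^{-x}.
\]

\begin{Theorem}[Value of the critical order]\label{t:value}
If $\rho=n^{-o(1)}$, then $k_*$ is asymptotic to the solution $\bar k$ of $\frac12\bar k^2\,\Ent(2\nu/\bar k)=w$. If $\rho\le n^{-\Omega(1)}$, then $k_*$ is asymptotic to $\bar k=w/\psi(\beta)$.
\end{Theorem}

Every sequence $\rho$ has a subsequence of one of these two kinds. The main special cases are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
Density & $k_*$ is asymptotic to\\\hline
$\rho$ fixed & $\sqrt{2\log_2n}$\\
$\rho=n^{-\alpha+o(1)}$, $0<\alpha<1$ & $\alpha\log n/\log\log n$\\
$\log d\sim x\log n/\log\log n$, $0<x<\infty$ & $\log d/\psi(x)$\\
$\log d=o(\log n/\log\log n)$ & $\log(d\log n)/\log\tau$
\end{tabular}
\end{center}
At constant density we locate the transition to within three values.

\begin{Theorem}[Bounded window]\label{t:window}
Let $\rho$ be fixed, and set
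\[
k_0=\min\Big\{k:2^{\binom k2}/k!\ge2n\Big\}=\sqrt{2\log_2n}+\tfrac12\log_2\log_2n+O(1).
\]
The conclusion of Theorem~\ref{t:main}(i) holds for $k\ge k_0+1$, and that of Theorem~\ref{t:main}(ii) holds for $k\le k_0-2$. In particular, $|K(G)-k_0|\le1$ whp.
\end{Theorem}

\section{Methodology: decoding the network}\label{s:method}
The decoder rests on an identity valid in every graph. For each connected rooted $F$ there are integers $c_{F,F'}$, not depending on $G$ or $i$, such that
\begin{equation}\label{syndrome}
\sum_jA_{ij}X_F(G,j)=\sum_{|F'|\le|F|+1}c_{F,F'}X_{F'}(G,i).
\end{equation}
Indeed, the left side counts pairs consisting of an edge $ij$ and a copy of $F$ rooted at $j$. Their union is a connected subgraph that contains $i$ and has at most $|F|+1$ vertices. The number of pairs with a given union depends only on its isomorphism class when rooted at $i$.

For a family $\cF$ of rooted graphs, let $M=(X_F(G,i)\bmod2)_{i\in[n],F\in\cF}$. If the members of $\cF$ have at most $k$ vertices, then by~\eqref{syndrome} the array $\X_{k+1}(G)$ gives both $M$ and $AM$.

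\begin{Proposition}[Rank theorem]\label{p:rank}
Fix $\varepsilon>0$. There is a family $\cF$ of connected rooted graphs on at most $(1+\varepsilon)k_*-1$ vertices, not depending on $P$, such that whp every set of at most $4d$ rows of $M$ is linearly independent over $\mathbb F_2$. If $\rho=n^{-o(1)}$, then whp all $n$ rows are linearly independent.
\end{Proposition}

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
Let $G'$ have the same array as $G$, and let $A'$ be its adjacency matrix. Then $(A+A')M=0$ over $\mathbb F_2$. The two graphs have the same degrees, so by~\eqref{deg} each row of $A+A'$ has at most $4d$ nonzero entries. By Proposition~\ref{p:rank}, whp all these rows are zero.
\end{proof}

When $\rho=n^{-o(1)}$, Gaussian elimination recovers $A$ from $M$ and $AM$. For sparser graphs, the neighborhood of $i$ is the unique set of $\deg(i)$ rows of $M$ that sum to row $i$ of $AM$. We do not claim an efficient algorithm for finding this set.

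\section{Discussion}\label{s:disc}
In the nonparametric model $\mathcal P_n$, the array of rooted counts is sufficient only once it encodes the whole graph. There is no range of orders, outside the critical window, in which it keeps the statistical information while hiding the edges. This matters for data release, since the critical order grows very slowly and exact counts above it disclose every tie.

The negative half of Corollary~\ref{c:lecam} concerns the full class $\mathcal P_n$, and a fixed parametric family may need a smaller order. Our proofs also use exact counts and the lower bound $p_{ij}\ge c\rho$. We leave open the threshold for noisy counts, for kernels that vanish on part of their domain, and for efficient decoding in sparse graphs.

\appendix
\section{Proof of Theorem~\ref{t:value}}\label{a:count}
\subsection{Conventions}
All claims may be checked along subsequences, so we assume that $\nu$ and $\beta$ converge in $[0,\infty]$. We call the sequence \emph{dense} if $\nu\to\infty$, that is, if $\rho=n^{-o(1)}$. Otherwise we call it \emph{sparse}, and then $\lambda=\Theta(\log n)$. Set
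\[
\Phi(k)=\tfrac12k^2\,\Ent(2\nu/k)\quad\text{(dense)},\qquad\Phi(k)=\psi(\beta)k\quad\text{(sparse)},
\]
so that $\Phi(\bar k)=w$. Note that $w\le2\log d$.

The function $\Ent$ is concave and vanishes at $0$. Hence $\Ent(ax)\le a\Ent(x)$ for $a\ge1$, the reverse inequality holds for $a\le1$, and $\Phi(k)/k$ is nondecreasing. In the dense case $\bar k\to\infty$. Moreover $\Phi(k)/k=(k\log2)/2$ for $k\le4\nu$, and $\Phi(k)/k\ge\nu\log(k/(2\nu))$ otherwise. Distinguishing whether $\nu\ge\bar k^{1/3}$, we get $\Phi(\bar k)/(\bar k\log\bar k)\to\infty$. Thus
\begin{equation}\label{kdense}
\bar k\log\bar k=o(w)\qquad\text{in the dense case.}
\end{equation}

Since $T(z)/z$ is increasing and at least $1$, we have
\begin{equation}\label{psi}
\psi(x)\ge\max(x,\log\tau),\qquad0\le\psi(x)-\psi(x')\le x-x'\quad(x'\le x).
\end{equation}
In particular $\psi(x)\le x+\log\tau$. As $w/\beta\ge\lambda/\log\log n$, it follows that $\bar k\to\infty$ in the sparse case too. In that case either $\nu\to0$, or $\beta\to\infty$ and $\bar k=o(w)$.

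Below, $k=\lfloor\sigma\bar k\rfloor$ for a fixed $\sigma\in(0,1.05]$. Since $\log\tau>1.08$, we have $k\le w\le2\log d$ for large $n$.

\subsection{Few shapes below the threshold}
Fix $\eta>0$. Call a graph \emph{thin} if each of its subgraphs $J$ has $e(J)\le(1+(1+\eta)\nu)|J|$. Every visible graph is thin, as one sees by adding the root to $J$.

\begin{Lemma}\label{l:upper}
Let $\sigma<1$. Whp every subgraph of $G$ on at most $k$ vertices is thin. The number of thin connected rooted graphs on at most $k$ vertices is at most $\exp\big((1+\eta)\sigma w+o(w)\big)$.
\end{Lemma}

\begin{proof}
The first claim is trivial if $\nu\ge k$. Otherwise $\log k=o(\lambda)$. This is clear in the sparse case, and in the dense case it follows from $\lambda\ge(\log d)/k$ and~\eqref{kdense}. For $r\le k$, the expected number of subgraphs with $r$ vertices and $r+\lceil(1+\eta)\nu r\rceil$ edges is then at most
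\[
(k^2d)^r(k^2\rho)^{(1+\eta)\nu r}=d^{-(\eta-o(1))r}.
\]
Summing over $r$ proves the first claim.

\paragraph{The dense count:} A thin shape is specified by at most $(1+\eta+o(1))\nu k$ of the pairs of $[k]$, with the root labeled $1$. The entropy bound on binomial sums gives at most $\exp((1+\eta+o(1))\Phi(k))$ choices, and $\Phi(k)\le\sigma w$.

\paragraph{The sparse count:} Put $z=e^{-\psi(\beta)}$. The number of sequences of $r$ rooted trees with at most $k$ vertices in total is at most
\begin{equation}\label{forest}
z^{-k}T(z)^r=e^{\psi(\beta)k-\beta r}.
\end{equation}
Taking $r=1$ handles trees. Any other connected graph consists of its $2$-core, on $r$ vertices say, with a rooted tree attached at each core vertex. A thin core is a spanning tree plus at most $y=(1+\eta)\nu r+1$ further edges. Each leaf of this tree meets one of these edges, so there are at most $2y$ leaves.

There are $e^{o(w)}$ choices of spanning tree. Indeed, if $\nu\to0$, its contour walk has at most $2k$ steps and $o(k)$ changes of direction. Otherwise $k=o(w)$, and the bound $4^k$ suffices. The further edges can be chosen in at most $k^y(ek/y)^y$ ways. Here $(ek/y)^y=e^{o(w)}$ by the same dichotomy, and $k\le2\log n$ gives $k^y\le e^{(1+\eta)\beta r+o(w)}$.

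Multiply by~\eqref{forest}, and sum over $r$ and the position of the root. The total is at most $\exp(\psi(\beta)k+\eta\beta k+o(w))$. Since $\beta\le\psi(\beta)$, the claim follows.
\end{proof}

\subsection{Many shapes above the threshold}
Now let $\sigma>1$, and fix $\eta>0$ with $(1-3\eta)\sigma>1$. Write $m_1(F)$ for the maximum of $e(J)/(|J|-1)$ over all subgraphs with at least two vertices, so that $m(F)\le m_1(F)$. Joining two disjoint graphs by an edge preserves any bound $m_1\le x$ with $x\ge1$.

Let $B$ be the graph on $[k]$ in which distinct $a,a'$ are adjacent when $|a-a'|\le2$. Call a family of graphs on $[k]$, rooted at $1$, \emph{admissible} if:
\begin{itemize}
\item each member $F$ contains $B$ and has $m_1(F)\le(1-\eta)\nu$;
\item distinct members are not isomorphic as unrooted graphs, and every automorphism of a member fixes the vertex $1$.
\end{itemize}

\begin{Lemma}\label{l:densefam}
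In the dense case there is an admissible family with at least $e^{(1+\Omega(1))w}$ members.
\end{Lemma}

\begin{proof}
Let $\nu'=\lfloor(1-\eta)\nu\rfloor-4\ge(1-2\eta)\nu$. Start from $B$ and join $1$ to every other vertex. Place $2,\dots,k$ in order on a circle. Let each of them choose at most $\nu'$ further neighbors among the vertices lying $4,\dots,\lfloor(k-2)/2\rfloor$ steps ahead. No pair can be chosen from both ends. Vertices three steps apart are never adjacent, so $1$ is the only vertex of degree $k-1$.

On any $j\ge2$ vertices, $B$ and the star at $1$ have at most $3(j-1)$ edges. The chosen edges number at most $\min(\nu'j,\binom j2)\le(\nu'+1)(j-1)$. Thus $m_1\le(1-\eta)\nu$.

Each vertex has at least $\exp(\frac k2\Ent(2\nu'/k)-O(\log k))$ choices. Keeping one graph from each isomorphism class loses a factor of at most $k!$. This leaves at least $\exp((1-2\eta)\Phi(k)-O(k\log k))$ graphs. We conclude by~\eqref{kdense} and $\Phi(k)\ge(\sigma-o(1))w$.
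\end{proof}

\begin{Lemma}\label{l:arms}
In the sparse case, let $h=\lfloor(k-4)/2\rfloor$. There are at least $\exp((1-3\eta-o(1))\psi(\beta)h)$ nonisomorphic connected graphs on $h$ vertices with $m_1\le1+(1-\eta)\nu$.
\end{Lemma}

\begin{proof}
If $\beta\to0$, trees suffice by Otter's theorem. Assume then that $\beta$ is bounded away from $0$. In this case $\nu=\Omega(1/\log\log n)$ and $h=(\log n)^{1+o(1)}$.

\paragraph{Adding chords to a path:} Let $h/\log h\le r\le h$, and set $\nu'=(1-2\eta)\nu$ and $g=\lceil(1+\nu)/(\eta\nu)\rceil$. On the path $1,\dots,r$, allow vertex $j$ to meet at most $\lfloor2\nu'j\rfloor-\lfloor2\nu'(j-1)\rfloor$ chords. Call this number its capacity. Add $t=\lfloor(1-3\eta)\nu r\rfloor$ chords one at a time. Each joins two vertices that have spare capacity and are at distance more than $g$ in the current graph.

Capacities are bounded, so $\Omega(\nu r)$ vertices have spare capacity at every step. Only $O(1)$ of them lie within distance $g$ of any given one. For $\nu'>1/2$, this holds because $g$ and the degrees are bounded. For $\nu'\le1/2$, it holds because $g=O(1/\nu)$, while vertices of positive capacity meet at most one chord and are $\Omega(1/\nu)$ apart along the path. Each step therefore has $\Omega((\nu r)^2)$ choices. Dividing by $t!$, and using $\log(\nu r)\sim\log\log n$, we obtain at least
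\[
\exp\big((1-3\eta-o(1))\beta r\big)
\]
sets of chords.

A set $J$ of at most $g$ vertices spans a forest. Split a larger set $J$ into maximal intervals $I$. Each has total capacity at most $2\nu'|I|+1$, so $J$ spans at most
\[
\sum_I\big(|I|-1+\nu'|I|+\tfrac12\big)\le(1+\nu')|J|\le\big(1+(1-\eta)\nu\big)(|J|-1)
\]
edges. This is the required bound on $m_1$.

\paragraph{Attaching trees:} Attach a rooted tree at each path vertex, so as to reach $h$ vertices in total. This can be done in $[z^h]T(z)^r$ ways, and it preserves the bound on $m_1$. The resulting graph, together with its oriented path, determines the chords and the trees. Two paths with the same endpoints differ by an element of the cycle space, which has dimension $t$. So each isomorphism class arises at most $h^22^t=e^{o(\psi(\beta)h)}$ times.

If $\beta\to\infty$, take $r=h$ and use $\psi(\beta)\sim\beta$. If $\beta\to\beta_0\in(0,\infty)$, let $x=(1-3\eta)\beta_0$. The numbers $t_je^{x-\psi(x)j}$ form an aperiodic probability distribution with finite mean. By the renewal theorem, a random walk with these steps visits $h$ with probability bounded away from zero. That is,
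\[
\sum_{r\le h}e^{xr}[z^h]T(z)^r=\Omega\big(e^{\psi(x)h}\big).
\]
Take the $r$ giving the largest term. If $r<h/\log h$, use no chords, which costs only a factor $e^{xr}=e^{o(h)}$. In either case we get $e^{\psi(x)h-o(h)}$ graphs. Finally $\psi(x)\ge(1-3\eta)\psi(\beta_0)$ by~\eqref{psi}.
\end{proof}

\paragraph{The sparse family.} Call the graphs of Lemma~\ref{l:arms} \emph{arms}, and mark one vertex in each. Let $\ell=2$ if $d\le\log^{10}n$, and $\ell=0$ otherwise. A member of $\cF$ consists of a path with $\ell+1$ edges from the root to a \emph{hub}, two disjoint arms $H_1,H_2$, and an edge from the hub to the marked vertex of each arm.

All members have $\ell+2+2h\le k$ vertices and satisfy $m_1\le1+\nu$. Different unordered pairs of arms give different rooted graphs, so $|\cF|\ge e^{(1+\Omega(1))w}$. For large $n$ we also have
\begin{equation}\label{otterroom}
2^{e(F)}\le(d\log n)^{0.7},\qquad2^{e(F)}=n^{o(1)},\qquad2^{e(H_j)}\le d^{0.7}.
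\end{equation}
To check this, note that $e(F)$ and $2e(H_j)$ are at most $(1+\nu)k$. If $\nu\not\to0$, this is $o(w)$. If $\nu\to0$, use $d=n^{o(1)}$ and $1.05\log2/\log\tau<0.68$.

\begin{proof}[Proof of Theorem~\ref{t:value}]
For $\sigma<1$, Lemma~\ref{l:upper} with small $\eta$ gives $N_k<e^w$. For $\sigma>1$, the dense and sparse families consist of visible graphs, so $N_k\ge e^w$. Hence $k_*\sim\bar k$.
\end{proof}

\section{Proof of Proposition~\ref{p:rank}}\label{a:rank}
\subsection{Two tools}
Part (a) of the next lemma is the Cauchy--Schwarz argument of~\cite{bns}. Part (b) is a version of the monotonicity of analytic rank~\cite{lovett}.

\begin{Lemma}\label{l:box}
Split a collection of independent $\{0,1\}$-valued variables into $r$ groups. Let $Q=L+Q'$ be a polynomial in them over $\mathbb F_2$. Assume that every monomial of $L$ has exactly one variable from each group, and that every monomial of $Q'$ misses some group.
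\begin{enumerate}
\item[(a)] We have $|\E(-1)^Q|^{2^r}\le\E(-1)^{L(y)}$, where $y$ is the sum modulo $2$ of two independent copies of the variables.
\item[(b)] If the coordinates of $y$ are independent Bernoulli variables with parameters in $[0,1/2]$, then lowering a parameter cannot decrease $\E(-1)^{L(y)}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Applying Cauchy--Schwarz once per group gives $|\E(-1)^Q|^{2^r}\le\E\prod_\omega(-1)^{Q(x^\omega)}$. Here $\omega\in\{0,1\}^r$ selects one of two independent copies of each group. In $\sum_\omega Q(x^\omega)$, the terms from $Q'$ cancel in pairs and those from $L$ add up to $L(y)$. This proves (a).

For (b), condition on all groups but the one concerned. Then $L$ is linear, and the conditional expectation is a product of nonnegative factors $1-2\P(y_e=1)$.
\end{proof}

\begin{Lemma}[Packing]\label{l:pack}
Let $V_1,\dots,V_r$ be disjoint sets, with $r\ge2$, $1\le|V_1|=s_0\le b$, and $|V_a|=b$ for $a\ge2$. Let each pair between $V_a$ and $V_{a'}$ be good independently, with probability at least $\pi_{aa'}$. Suppose that $Y\ge4r^3\log(eb/s_0)$ and that
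\[
(b/2)^{|J|-1}\prod_{\{a,a'\}\subset J}\pi_{aa'}\ge Y^{|J|-1}\qquad\text{for all }J\subset[r],\ |J|\ge2.
\]
Then, except with probability $\exp(-s_0Y/(4r^2))$, there are at least $s_0/2$ vertex-disjoint transversals all of whose pairs are good.
\end{Lemma}

\begin{proof}
By monotonicity we may take the probabilities equal to $\pi_{aa'}$. Delete $\lfloor s_0/2\rfloor$ specified vertices from each class, and let $\mu$ be the expected number of good transversals that remain. Janson's inequality~\cite[Theorem~2.18]{jlr} bounds the probability that none remains by $\exp(-\mu^2/\bar\Delta)$. Here $\bar\Delta$ is the expected number of ordered pairs of remaining good transversals, possibly equal, that share at least two vertices. Sorting these pairs by the set of classes in which they agree,
\[
\frac{\bar\Delta}{\mu^2}\le\frac2{s_0}\sum_{j\ge2}\binom rjY^{1-j}\le\frac{2r^2}{s_0Y}.
\]
If a maximal disjoint collection has fewer than $s_0/2$ members, some deletion leaves no good transversal. There are at most $(eb/s_0)^{rs_0}$ deletions, and a union bound finishes the proof.
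\end{proof}

Fix $\sigma\in(1,1.05]$ with $\sigma<1+\varepsilon$, and take $\cF$ from Appendix~\ref{a:count}. By Theorem~\ref{t:value}, its members are small enough. For $u\in\mathbb F_2^n$,
\begin{equation}\label{fourier}
\P(u^\top M=0)=2^{-|\cF|}\sum_{\theta\in\mathbb F_2^{\cF}}\E(-1)^{u^\top M\theta}.
\end{equation}
Fix nonzero $u$ and $\theta$. Let $S$ be the support of $u$, and put $s=|S|$ and $Q=u^\top M\theta$. Thus $Q$ is the sum of $\prod_{e\in K}A_e$ over the copies $K$ in the complete graph, rooted in $S$, of the graphs in the support of $\theta$. Our aim is the bound $|\E(-1)^Q|\le n^{-2s}$.

\subsection{The dense case}
\begin{Lemma}\label{l:denserank}
Let $\rho=n^{-o(1)}$ and $3\le k=o(\log n)$. If $\cF$ is admissible and $|\cF|\ge3n/2$, then whp $M$ has rank $n$.
\end{Lemma}

\begin{proof}
Let $F$ be a graph in the support of $\theta$ with the fewest edges. We find many potential copies of $F$ whose variables cannot combine into any other copy.

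\paragraph{A rigid system of cells:} Set
\[
\Lambda=\lceil12k\,16^k\log n\rceil,\quad\Gamma=(\mathbb Z/\Lambda\mathbb Z)^3,\quad b=\lfloor n/(k\Lambda^3)\rfloor,\quad s_0=\min(s,b).
\]
Then $\Lambda=n^{o(1)}$, $b=n^{1-o(1)}$ and $s_0\ge sn^{-o(1)}$. Choose $\Gamma_0\subset\Gamma$ of size $\min(\lfloor s/s_0\rfloor,\Lambda^3)$, so that $s_0|\Gamma_0|\ge s/(2k)$. Choose sets $V_{1,g}\subset S$ of size $s_0$ for $g\in\Gamma_0$, and sets $V_{a,g}\subset[n]$ of size $b$ for $2\le a\le k$ and $g\in\Gamma$, all disjoint. Write $V_a=\bigcup_gV_{a,g}$. A \emph{$B$-pair} is a pair between $V_a$ and $V_{a'}$ with $aa'\in B$.

Let $\mathbf e_a\in\Gamma$ be the unit vector with index $a$ modulo $3$. For $g\in\Gamma_0$ and $x\in\mathbb Z/\Lambda\mathbb Z$, the \emph{cell} $(g,x)$ consists of the $k$ sets
\[
V_{a,\,g+x(\mathbf e_a-\mathbf e_1)},\qquad a\in[k].
\]
If $aa'\in B$, then $\mathbf e_a\ne\mathbf e_{a'}$, so the labels in classes $a$ and $a'$ determine $x$ and $g$. Each $B$-pair therefore lies in at most one cell.

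Suppose that $v_a\in V_a$ for $a\in[k]$, and that each $B$-pair $v_av_{a'}$ lies in some cell. Let $x,x',x''$ be the second parameters of the cells met around the triangle $a,a+1,a+2$. Adding the differences of labels gives
\[
x(\mathbf e_{a+1}-\mathbf e_a)+x'(\mathbf e_{a+2}-\mathbf e_{a+1})+x''(\mathbf e_a-\mathbf e_{a+2})=0.
\]
Hence $x=x'=x''$, and the three cells coincide. Consecutive triangles share an edge, so all the $B$-pairs $v_av_{a'}$ lie in one cell.

\paragraph{Filling the cells:} Put $q=c\rho/2$. Generate $G$ by declaring each pair independently \emph{free}, \emph{on} or \emph{off}, with probabilities
\[
q,\qquad p_{ij}-q/2\ge q,\qquad1-p_{ij}-q/2\ge c/2,
\]
and then deciding each free pair by a fair coin. Call a pair between $V_a$ and $V_{a'}$ good if it is free when $aa'\in B$, on when $aa'\in F\setminus B$, and off when $aa'\notin F$. Lemma~\ref{l:pack} applies in each cell with
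\[
Y=(b/2)\,q^{m_1(F)}(c/2)^{k/2}\ge n^{1-o(1)}\rho^{(1-\eta)\nu}\ge n^{\eta-o(1)},
\]
where we used $m_1(F)\le k/2$ to absorb the constants. There are at most $\Lambda^4$ cells. So, except with probability $n^{-3s}$, we can select at least $s_0/2$ disjoint good transversals in every cell, without looking at the coins. This gives $t\ge s\Lambda/(4k)$ transversals, no two sharing a $B$-pair.

\paragraph{Identifying the top part of $Q$:} Condition on everything except the coins on the $B$-pairs of the selected transversals. These coins form $r=2k-3$ groups, one for each edge of $B$.

Consider a copy $K$ whose monomial is still nonzero and meets every group. It has $k$ vertices, and so exactly one in each $V_a$. Its $B$-pairs lie in one cell. Since $B$ is connected, they belong to one selected transversal. On this transversal all pairs outside $F$ are off, so $K$ is contained in the corresponding copy of $F$. By minimality of $e(F)$, it equals that copy. By admissibility, this copy occurs exactly once in $Q$, rooted at its vertex in $V_1\subset S$.

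Lemma~\ref{l:box}(a) thus applies with $L$ a sum of $t$ monomials in disjoint sets of fair coins. The conditional value of $|\E(-1)^Q|$ is at most
\[
(1-2^{1-r})^{t/2^r}\le\exp(-t/16^k)\le n^{-3s}.
\]
Hence $|\E(-1)^Q|\le2n^{-3s}\le n^{-2s}$. Summing~\eqref{fourier} over $u\ne0$ bounds the probability of a linear dependence by $2^{n-|\cF|}+\sum_{s\ge1}n^{-s}=o(1)$.
\end{proof}

Together with Lemma~\ref{l:densefam} and~\eqref{kdense}, this proves the dense case of Proposition~\ref{p:rank}.

\subsection{The sparse case}
Here $1\le s\le4d\le n^{1-\Omega(1)}$, and $\cF$ is the family with two arms.

\paragraph{Moving away from the roots:} If $\ell=0$, let $S'=S$. If $\ell=2$, expose all pairs meeting $S$, and then all pairs meeting a neighbor of $S$. This reveals the sets $S_1$ and $S_2$ of vertices at distance $1$ and $2$ from $S$. The unexposed pairs keep their independent laws. Let $S'$ consist of the vertices of $S_2$ joined to $S$ by exactly one path of length two.

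For a small constant $c_1>0$, let $\mathcal E_S$ be the event that $|S'|\ge c_1sd^\ell$ and that at most $n/2$ vertices are within distance $\ell$ of $S$. It is determined by the exposed pairs. We claim that whp $\mathcal E_S$ holds for all $S$ simultaneously.

This is trivial for $\ell=0$. For $\ell=2$ we have $d\le\log^{10}n$. Put $\zeta=c/100$. Whp every set of $r\le\log^{40}n$ vertices spans at most $(1+\zeta)r$ edges, because $n^r(r^2\rho)^{(1+\zeta)r}\le n^{-(\zeta-o(1))r}$. Apply this to $S\cup S_1$ and to $S\cup S_1\cup S_2$. Comparing with the minimum degree in~\eqref{deg} gives
\[
|S_1|\ge cds/7,\qquad|S_2|\ge cd|S_1|/7.
\]
The same edge bounds show that at most $(\zeta+o(1))|S_1|$ vertices of $S_1$ have several neighbors in $S$. These have at most $(0.14+o(1))|S_2|$ neighbors in total. Likewise, at most $(\zeta+o(1))|S_2|$ vertices of $S_2$ have several neighbors in $S_1$. So $|S'|\ge|S_2|/2$, and the claim follows.

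From now on, fix $S$ and condition on an exposure for which $\mathcal E_S$ holds.

\paragraph{Identifying the top part of $Q$:} Let $F$ be a graph in the support of $\theta$ with the most edges. Remove the first $\ell$ vertices of its root path to obtain $F^\circ$, now rooted at the path vertex adjacent to the hub. Assign the class $S'$ to this root. To the other vertices of $F^\circ$, assign disjoint classes of $b=\lfloor n/(2k)\rfloor$ vertices at distance more than $\ell$ from $S$. Each edge of $F^\circ$ gives a group of variables, namely the pairs between its two classes. None of these pairs has been exposed. Condition on all pairs outside the groups.

Consider a copy $K$ whose monomial is still nonzero and meets every group. It has a vertex in each class. It is connected and rooted in $S$, so it also has a vertex at each distance $0,\dots,\ell-1$ from $S$. This accounts for all its vertices. Thus $K$ contains a transversal copy of $F^\circ$. By maximality of $e(F)$, it has at most $\ell$ other edges. When $\ell=2$, these must form the unique path from $S$ to its vertex in $S'$. Conversely, each transversal copy of $F^\circ$ gives exactly one term of $Q$ in this way.

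So Lemma~\ref{l:box}(a) applies, with $L$ the number of transversal copies of $F^\circ$ modulo $2$. The coordinates of $y$ have parameters $2p_{ij}(1-p_{ij})\in[q/2,1/2]$, where now $q=c^2\rho$. By Lemma~\ref{l:box}(b) we may lower them all to $q/2$, and then
\begin{equation}\label{decoupled}
|\E(-1)^Q|\le\big(\E(-1)^{L(y)}\big)^{2^{-e(F^\circ)}}.
\end{equation}

\paragraph{Amplifying through the hub:} Write each variable belonging to an arm as the product of a $\operatorname{Bernoulli}(q)$ indicator and a fair coin, and reveal the indicators. Apply Lemma~\ref{l:pack} to each arm $H_j$, with $s_0=b$, with $\pi=q$ on edges and $\pi=1$ on non-edges, and with
\[
Y=(b/2)\,q^{1+(1-\eta)\nu}=d^{\eta-o(1)}\ge4h^3.
\]
Except with probability $2e^{-b}$, each arm has $\lceil b/2\rceil$ disjoint transversal copies whose indicators all equal $1$. By Lemma~\ref{l:box}(b), we may set all other arm variables to zero.

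Let $W_j$ be the set of marked vertices of those selected copies of $H_j$ whose coins all equal $1$. With $x$ ranging over the class of the hub, the form has become
\[
L=\sum_{v\in S'}\sum_xy_{vx}Z_x,\qquad Z_x=\Big(\sum_{x'\in W_1}y_{xx'}\Big)\Big(\sum_{x'\in W_2}y_{xx'}\Big)\pmod2.
\]
By Chernoff's bound and~\eqref{otterroom}, both $|W_j|\ge b\,2^{-e(H_j)}/4$ except with probability $\exp(-n^{1-o(1)})$. In that case $q|W_j|=\Omega(d^{0.3}/k)\to\infty$. The $Z_x$ are then independent, and each equals $1$ with probability $1/4-o(1)$. So at least $b/10$ of them equal $1$, except with probability $e^{-\Omega(b)}$. Averaging finally over the $y_{vx}$ gives
\[
\E(-1)^{L(y)}\le(1-q)^{|S'|b/10}+e^{-n^{1-o(1)}}\le e^{-\Omega(sd^{\ell+1}/k)}+e^{-n^{1-o(1)}}.
\]

\paragraph{Conclusion:} Both exponents are of larger order than $2^{e(F)}s\log n$. For the second, this follows from $2^{e(F)}=n^{o(1)}$ and $s\le n^{1-\Omega(1)}$. For the first, by~\eqref{otterroom} it suffices that
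\[
d^{\ell+0.3}\big/\big(k\log^{1.7}n\big)\to\infty.
\]
This holds because $k\le2\log d$, while $d\ge\log n$ if $\ell=2$ and $d>\log^{10}n$ if $\ell=0$. Hence~\eqref{decoupled} gives $|\E(-1)^Q|\le n^{-2s}$.

Now apply~\eqref{fourier} conditionally on the exposure. We obtain
\[
\sum_{u:\ 1\le s\le4d}\P(u^\top M=0,\ \mathcal E_S)\le n^{4d+1}2^{-|\cF|}+\sum_{s\ge1}n^{-s}=o(1),
\]
since $|\cF|\ge(d\log n)^{1+\Omega(1)}$. As whp all the events $\mathcal E_S$ hold, Proposition~\ref{p:rank} follows.\qed

\section{Proofs of the remaining results}\label{a:rest}
\begin{Lemma}\label{l:entropy}
Suppose that whp $\X_k(G)$ belongs to a deterministic set of $\exp(o(nd\lambda))$ arrays. Then the conclusion of Theorem~\ref{t:main}(ii) holds.
\end{Lemma}

\begin{proof}
Fix a set $E$ of at most $nd$ pairs. By Hoeffding's inequality, and by a union bound over the subsets of $E$,
\[
\P\Big(\sum_{ij\in E}(A_{ij}-p_{ij})>\delta nd\Big)\le\min\big(e^{-2\delta^2nd},\,2^{nd}\rho^{\delta nd}\big)\le e^{-\Omega(nd\lambda)}.
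\]
The last step uses the first bound when $\lambda\le2/\delta$, and the second otherwise. Condition on the rule's own randomness. It then outputs one set $E$ for each array, and a union bound over the arrays concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
By Theorem~\ref{t:value}, we may take $k=\lfloor\sigma\bar k\rfloor$ with $\sigma<1$. Choose $\eta$ with $(1+\eta)\sigma<1$. By Lemma~\ref{l:upper}, whp only the columns of thin shapes are nonzero, and there are at most $(d\log n)^{1-\Omega(1)}$ such shapes. By~\eqref{deg}, each entry is at most $(2d)^k$. The number of possible arrays thus has logarithm at most $n(d\log n)^{1-\Omega(1)}\,O(w^2)$. This is $o(nd\lambda)$, since $d\lambda=(d\log n)^{1-o(1)}$ in both the dense and the sparse case. Lemma~\ref{l:entropy} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:window}]
Write $a_k=2^{\binom k2}/k!$. The expansion of $k_0$ follows from $\log_2a_k=k^2/2-k\log_2k+O(k)$. We use three classical facts as $k\to\infty$. There are $(1+o(1))a_k$ unlabeled graphs on $k$ vertices~\cite{hp}. Almost every labeled graph on $k$ vertices has no nontrivial automorphism~\cite{er}. Almost every one contains a copy of a prescribed $k$-vertex graph of bounded degree, such as $B$~\cite{af}.

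For $k=k_0$, take one representative of each asymmetric class that contains a copy of $B$, labeled so as to contain $B$ itself. These graphs have $m_1\le k/2\le\nu/2$. They form an admissible family, with $\eta=1/2$, of size $(1-o(1))a_k\ge3n/2$. By Lemma~\ref{l:denserank} and~\eqref{syndrome}, whp $\X_{k_0+1}(G)$ determines $G$.

For $k=k_0-2$ we have $a_k=(k+1)2^{-k}a_{k+1}<2n(k+1)2^{-k}$. The array has $O(k^2a_k)$ columns, and its entries are at most $n^k$. The number of arrays therefore has logarithm $O(n^2k^42^{-k}\log n)=o(n^2)$. Lemma~\ref{l:entropy} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:lecam}]
Above the threshold, let $R$ return any graph with the given array. It returns $G$ whp.

Below the threshold, draw independent uniform signs $\xi_{ij}$. Set $p_{ij}=\rho$ if $\xi_{ij}=1$, and $p_{ij}=c\rho$ otherwise. Marginally, $G$ is then $G(n,\bar p)$ with $\bar p=(1+c)\rho/2$. Let $\mathcal A_\xi$ be the set of graphs $H$ on $[n]$ with
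\[
e(H)\le nd\qquad\text{and}\qquad\sum_{ij\in H}\xi_{ij}\ge(1-c)nd/8.
\]
The sum $\sum_{i<j}\xi_{ij}A_{ij}$ has mean $(1-c+o(1))nd/4$ and variance $O(nd)$. So $G\in\mathcal A_\xi$ with probability $1-o(1)$.

Now let $H=R(\X_k(G))$ for any $R$. Given $G$ and $H$, the signs are independent, with means
\[
a(A_{ij}-\bar p),\qquad a=\frac{1-c}{(1+c)(1-\bar p)}\le\frac1c.
\]
Apply Theorem~\ref{t:main}(ii) to $G(n,\bar p)$, taking for $\hat E$ the edge set of $H$ if $e(H)\le nd$, and the empty set otherwise. With probability $1-o(1)$, the conditional mean of $\sum_{ij\in\hat E}\xi_{ij}$ is at most $\delta nd/c$. Its conditional variance is at most $nd$. For small $\delta$, this shows that $H\in\mathcal A_\xi$ with probability $o(1)$. The total variation distance, averaged over $\xi$, therefore tends to $1$.
\end{proof}

\end{document}
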